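\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf Exact Corrected AIC under Restrictions on Covariance and Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A corrected AIC replaces Akaike's penalty by the exact expected optimism of the fitted model. For regression with Gaussian random predictors, Tian, Hurvich and Simonoff derived such a criterion, RAICc, under linear restrictions on the slopes, and asked for its analog under restrictions on the covariance matrix. RAICc stays exactly unbiased when the restrictions are false. We find all homogeneous linear restrictions on a Gaussian covariance matrix, and all on its inverse, that admit a nonrandom penalty with this property. They are the restrictions that can be rewritten as a sequence of restricted regressions, and the penalty is then a sum of RAICc penalties. Under every other such restriction, AIC is biased at leading order for true distributions arbitrarily close to the model. For graphical models, chordality is necessary even when unbiasedness is required only under correct specification. For nonlinear restrictions, an exact penalty must still be a nonnegative combination of RAICc penalties, and the model must have at least as many parameters as variables.
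\end{abstract}

\noindent{\it Keywords:} AICc; Covariance selection; Misspecification; Optimism; Random-X

\section{Introduction}
\subsection{Model selection under restrictions on a Gaussian distribution}
Consider $n$ independent $p\times1$ vectors $z_i\sim N(0,\Sigma_0)$, with $\Sigma_0$ positive definite, and let $S=n^{-1}\sum_i z_iz_i^T$. In a random-X regression, $z_i$ collects the predictors and the response. An approximating model is a nonempty set $\mathcal M$ of precision matrices $K=\Sigma^{-1}$. Throughout, $\mathcal M$ is closed relative to the positive definite matrices, and it leaves the overall scale free: $cK\in\mathcal M$ whenever $K\in\mathcal M$ and $c>0$.

The maximum likelihood estimator (MLE) $\hat K$ attains
\begin{equation}
\varphi(S)=\max_{K\in\mathcal M}\{\log|K|-\Tr(KS)\}.
\label{eq:phi}
\end{equation}
The function $\varphi$ is convex and $-\hat K$ is a subgradient, so for $n\ge p$ the MLE is almost surely unique and equals $-\nabla\varphi(S)$. Since the scale is free, $\Tr(\hat KS)=p$.

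The training error $\text{errR}_{\text{KL}}$ is $-2$ times the maximized log-likelihood. The test error $\text{ErrR}_{\text{KL}}$ is $-2$ times the expected log-likelihood of the fitted model on $n$ new observations. The expected optimism is therefore
\begin{equation}
b_n(\Sigma_0)=E(\text{ErrR}_{\text{KL}}-\text{errR}_{\text{KL}})=n\{E\Tr(\hat K\Sigma_0)-p\}.
\label{eq:opt}
\end{equation}
It is finite for $n\ge p+2$, because $\hat K\preceq pS^{-1}$. For a model with $d$ parameters, AIC (Akaike, 1973) approximates $b_n$ by $2d$.

\subsection{From AICc to RAICc}
Sugiura (1978) and Hurvich and Tsai (1989) computed the expected optimism exactly for fixed-X regression, and Bedrick and Tsai (1994) did so for multivariate regression. Their criteria rest on correct specification, which in our notation reads as follows.

\begin{assumption}
The true precision matrix $\Sigma_0^{-1}$ belongs to $\mathcal M$.
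\label{ass}
\end{assumption}

Under fixed-X, the optimism of an underfitted model depends on unknown parameters (Hurvich and Tsai, 1991; Fujikoshi and Satoh, 1997). For a general misspecified model, even its limit differs from $2d$ (Takeuchi, 1976). This matters for selection, since the list of candidates normally contains false models.

Tian, Hurvich and Simonoff (2020) studied random-X regression under restrictions $R\beta=r$. Assuming correct specification, they showed that a regression with $k$ free slopes contributes
\begin{equation}
\pi_n(k)=n\frac{n(n-1)}{(n-k-1)(n-k-2)}-n
\label{eq:pi}
\end{equation}
to the optimism, and they named the resulting criterion RAICc. Here Assumption \ref{ass} can be dropped, because an underfitted regression among jointly normal variables is itself a normal regression (Breiman and Freedman, 1983; Leeb, 2008). We call a model \emph{exact} if it shares this property: for every sufficiently large $n$, the value of $b_n(\Sigma_0)$ is the same for all positive definite $\Sigma_0$.

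\subsection{Restrictions on covariance and precision matrices}
Tian et al.\ close by asking for criteria under restrictions on the covariance matrix of the predictors, and mention equal variances, AR(1) structure and compound symmetry. When the slopes and the predictor covariances are restricted separately, the optimism is $\pi_n(k)$ plus the optimism of the model for the predictors. Their question thus concerns \eqref{eq:opt} for a general $\mathcal M$.

There are two standard counterparts of $R\beta=r$. Given a linear space $L$ of symmetric matrices, one can require $K\in L$, as in covariance selection (Dempster, 1972), or $\Sigma\in L$ (Anderson, 1973). Several forms of tractability have been studied for such models. Wermuth (1980) and Pearl and Wermuth (1994) identified the zero patterns that are equivalent to recursive regressions. Sturmfels and Uhler (2010) showed that a graphical model has a rational MLE exactly when its graph is chordal. Chojecki et al.\ (2026) gave a larger class with explicit normalizing constants. Outside recursive models, approximate corrections to AIC are available (e.g., van Velsen, 2009). We know of no earlier classification of the models that have an exact correction.

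\subsection{The contribution of this paper}
We show that, under linear restrictions, sums of RAICc criteria are the only exact corrected AICs. Section \ref{sec:rec} records the elementary fact that sequences of restricted regressions are exact. Section \ref{sec:lin} contains the main results, which are the converses for all linear restrictions on $K$ and for all linear restrictions on $\Sigma$. These converses need only the asymptotic unbiasedness of AIC near a single point of the model. The same section settles the question for graphical models under Assumption \ref{ass}. Section \ref{sec:gen} determines the form of an exact penalty under arbitrary restrictions, and Section \ref{sec:conc} lists what remains open. All proofs are in the Supplemental Material.

\section{Information criteria for recursive models}
\label{sec:rec}
We call a model \emph{recursive} if, after an invertible linear change of variables, it takes the following form. For $j=1,\dots,p$, variable $j$ follows a normal regression on variables $1,\dots,j-1$, with a free error variance and with slopes subject to fixed restrictions $R_j\beta_j=r_j$. No restriction links different regressions. Let $k_j$ be the number of free slopes in regression $j$.

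\begin{theorem}
For a recursive model, every $\Sigma_0$ and every $n\ge\max_jk_j+3$,
\[
b_n(\Sigma_0)=\sum_{j=1}^p\pi_n(k_j).
\]
\label{thm:rec}
\end{theorem}

It follows that
\begin{equation}
\text{RAICc}(\mathcal M)=-n\log|\hat K|+\sum_{j=1}^p n\frac{n(n-1)}{(n-k_j-1)(n-k_j-2)}
\label{eq:raicc}
\end{equation}
is unbiased for $E(\text{ErrR}_{\text{KL}})-np\log(2\pi)$, whether or not the model is true.

\section{Information criteria under linear restrictions}
\label{sec:lin}
Let $L$ be a $d$-dimensional linear space of symmetric $p\times p$ matrices that contains a positive definite matrix. Orthogonality refers to the inner product $\Tr(AB)$. For a subspace $V\subseteq\R^p$, let $\Sym(V)$ be the space of symmetric matrices with columns in $V$. We say that AIC is \emph{locally unbiased} if $b_n(\Sigma_0)\to2d$ for all $\Sigma_0$ in some open set that contains a covariance matrix of the model.

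\subsection{Restrictions on the precision matrix}
A \emph{standardization} of $L$ is a space $\tilde L=GLG^T$ that contains $I$, with $G$ invertible. It describes the same model after a change of variables. We say that $L$ has one of the following properties if the statement holds for every standardization $\tilde L$, where $A_1,\dots,A_d$ is an orthonormal basis of $\tilde L$.
\begin{itemize}
\item[(A)] $\sum_k\Tr(A_kYA_kY)=0$ for all $Y\in\tilde L^\perp$.
\item[(B)] $\sum_k\Tr(A_k^2Y)=0$ for all $Y\in\tilde L^\perp$.
\item[(C)] $\Tr\{A^2(I+2Y)\}\ge0$ for all $A\in\tilde L$ and $Y\in\tilde L^\perp$ with $I+Y\succ0$.
\end{itemize}

\begin{lemma}
If AIC is locally unbiased for the model $K\in L$, then $L$ has properties (A) and (B). If it is locally unbiased for the model $\Sigma\in L$, then $L$ has properties (A) and (C).
\label{lem:tic}
\end{lemma}

We call $L$ \emph{decomposable} if $L=\Sym(V_1)+\dots+\Sym(V_m)$, where for each $j\ge2$
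\begin{equation}
Z_j:=V_j\cap(V_1+\dots+V_{j-1})\subseteq V_i\quad\text{for some }i<j.
\label{eq:rip}
\end{equation}
We put $Z_1=\{0\}$. For coordinate subspaces, \eqref{eq:rip} is the running intersection property of the cliques of a chordal graph.

\begin{lemma}
Suppose that $L$ has property (A) and at least one of (B) and (C). Then $\{w:ww^T\in L\}$ is a finite union of linear subspaces, and $L$ is decomposable, with the maximal ones among these subspaces as $V_1,\dots,V_m$.
\label{lem:structure}
\end{lemma}

Lemma \ref{lem:structure} is the central step. It leads to the first classification.

\begin{theorem}
For the model $K\in L$, the following are equivalent: (i) the model is exact; (ii) AIC is locally unbiased; (iii) $L$ is decomposable; (iv) the model is recursive. When they hold and $n\ge\max_j\dim V_j+2$,
\begin{equation}
b_n=\sum_{j=1}^m\{\Pi_n(\dim V_j)-\Pi_n(\dim Z_j)\},\qquad\Pi_n(v)=\frac{nv(v+1)}{n-v-1}.
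\label{eq:clique}
\end{equation}
For any $L$, if the cone of positive semidefinite matrices in $L$ has an extreme ray of rank $r$, then
\begin{equation}
\sup_{\Sigma_0}\lim_{n\to\infty}b_n(\Sigma_0)\ge2d+2(r-1).
\label{eq:gap}
\end{equation}
\label{thm:prec}
\end{theorem}

A regression under $R\beta=r$ with unrestricted predictors is the case of at most two subspaces, and \eqref{eq:clique} then reproduces Theorem 3 of Tian et al.

The bias in \eqref{eq:gap} can be large. Compound symmetry is linear in $K$, with $d=2$ and $r=p-1$. Its AIC penalty is $4$, while the supremum of its limiting optimism is at least $2p$. In particular, an MLE in closed form does not make a model exact. A chordless cycle on $p$ vertices has $r=p-2$ (Agler et al., 1988), and the two numbers are $4p$ and at least $6p-6$.

\subsection{Restrictions on the covariance matrix}
A \emph{nested pattern} of zero covariances is one built from single variables by two operations. The first joins two groups of variables and makes them uncorrelated. The second adds a variable whose covariances with all variables of a group are unrestricted. The graphs that arise are those with no induced path or cycle on four vertices (Wolk, 1962).

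\begin{theorem}
For the model $\Sigma\in L$, the following are equivalent: (i) the model is exact; (ii) AIC is locally unbiased; (iii) after an invertible linear change of variables, $L$ is defined by a nested pattern of zeros; (iv) the model is recursive.
\label{thm:cov}
\end{theorem}

As an application, suppose that $q$ of the variances are restricted to be equal. For $q=2$, this says that the sum and the difference of two variables are uncorrelated. The model is exact, with $b_n=\Pi_n(p)-\pi_n(1)+\pi_n(0)$. For $q\ge3$, the set $\{w:ww^T\in L\}$ consists of $2^{q-1}$ subspaces of dimension $p-q+1$. Under \eqref{eq:rip} they would span a space of dimension at least $p-q+2^{q-1}>p$. By Lemmas \ref{lem:tic} and \ref{lem:structure}, the model is not exact.

\subsection{Correctly specified graphical models}
One may ask only that $b_n$ be constant under Assumption \ref{ass}. This holds whenever linear changes of variables act transitively on the model, as they do for compound symmetry. For zero restrictions on $K$, however, the weaker requirement admits no new models.

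\begin{theorem}
Consider the model in which $K_{ij}=0$ whenever $i\ne j$ are not adjacent in a graph $\mathcal G$. If $\mathcal G$ has $e$ edges and $t$ triangles, then
\begin{equation}
b_n(I)=2(p+e)+\frac{4p+10e+6t}{n}+o(n^{-1}).
\label{eq:triangle}
\end{equation}
The function $b_n$ is constant under Assumption \ref{ass} for infinitely many $n$ if and only if $\mathcal G$ is chordal.
\label{thm:graph}
\end{theorem}

For the four-cycle, the coefficient of $1/n$ is $56$ at independence and approaches $62$ as two neighboring variables become perfectly correlated.

\section{Information criteria under general restrictions}
\label{sec:gen}
We now allow any model $\mathcal M$, with no assumption of linearity or smoothness.

\begin{theorem}
Suppose that $\mathcal M$ is exact.
\begin{itemize}
\item[(i)] $\mathcal M$ is a connected analytic manifold, of dimension $d$ say. For every $S\succ0$, the likelihood has exactly one critical point on $\mathcal M$.
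\item[(ii)] There are $\mu_0,\dots,\mu_{p-1}\ge0$ such that, for all $n\ge p+2$,
\[
b_n=\sum_{k}\mu_k\pi_n(k),\qquad\sum_k\mu_k=p,\qquad\sum_k(k+1)\mu_k=d.
\]
\item[(iii)] $d\ge p$. If $d=p$, then after an invertible linear change of variables $\mathcal M$ is the set of all positive diagonal matrices.
\end{itemize}
\label{thm:gen}
\end{theorem}

Thus every exact penalty is assembled from \eqref{eq:pi}, and no model with fewer parameters than variables has one. This excludes the stationary AR(1) structure for all $p\ge3$.

\section{Conclusion and future work}
\label{sec:conc}
Linear restrictions on a Gaussian covariance or precision matrix fall into two classes. In the first, \eqref{eq:raicc} is unbiased in finite samples for every $\Sigma_0$. In the second, no nonrandom penalty is even asymptotically unbiased near the model, so an unbiased penalty must depend on the data. For $p\ge3$, of the three kinds of restriction suggested by Tian et al., the equality of two variances is in the first class. The equality of three or more variances, AR(1) structure and compound symmetry are not exact.

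Two classification problems remain open. We conjecture that every exact model is recursive, but beyond the linear cases we have proved this only for $d\le p$. We also do not know which linear restrictions have constant optimism under Assumption \ref{ass}, apart from zero restrictions on $K$. Finally, our results concern estimation of the test error. The effect of the bias \eqref{eq:gap} on the predictive performance of the selected model is a separate question.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Agler, J., J. W. Helton, S. McCullough and L. Rodman (1988). Positive semidefinite matrices with a given sparsity pattern. \emph{Linear Algebra Appl.} 107, 101--149.

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281.

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. \emph{Ann. Statist.} 1, 135--141.

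Bedrick, E. J. and C.-L. Tsai (1994). Model selection for multivariate regression in small samples. \emph{Biometrics} 50, 226--231.

Blekherman, G., R. Sinn and M. Velasco (2017). Do sums of squares dream of free resolutions? \emph{SIAM J. Appl. Algebra Geom.} 1, 175--199.

Breiman, L. and D. Freedman (1983). How many variables should be entered in a regression equation? \emph{J. Amer. Statist. Assoc.} 78, 131--136.

Chojecki, A., P. Graczyk, H. Ishi and B. Ko{\l}odziejek (2026). A new class of colored Gaussian graphical models with explicit normalizing constants. arXiv:2601.16945.

Dempster, A. P. (1972). Covariance selection. \emph{Biometrics} 28, 157--175.

Eisenbud, D., M. Green, K. Hulek and S. Popescu (2006). Small schemes and varieties of minimal degree. \emph{Amer. J. Math.} 128, 1363--1389.

Fujikoshi, Y. and K. Satoh (1997). Modified AIC and $C_p$ in multivariate linear regression. \emph{Biometrika} 84, 707--716.

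Helgason, S. (1984). \emph{Groups and Geometric Analysis}. Academic Press.

Hurvich, C. M. and C.-L. Tsai (1989). Regression and time series model selection in small samples. \emph{Biometrika} 76, 297--307.

Hurvich, C. M. and C.-L. Tsai (1991). Bias of the corrected AIC criterion for underfitted regression and time series models. \emph{Biometrika} 78, 499--509.

Kelmans, A. K. (1981). On graphs with randomly deleted edges. \emph{Acta Math. Acad. Sci. Hungar.} 37, 77--88.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.} 28, 573--601.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. \emph{Bernoulli} 14, 661--690.

Pearl, J. and N. Wermuth (1994). When can association graphs admit a causal interpretation? In \emph{Selecting Models from Data}, 205--214. Springer.

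Sturmfels, B. and C. Uhler (2010). Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. \emph{Ann. Inst. Statist. Math.} 62, 603--638.

Sugiura, N. (1978). Further analysis of the data by Akaike's information criterion and the finite corrections. \emph{Comm. Statist. Theory Methods} 7, 13--26.

Takeuchi, K. (1976). Distribution of information statistics and criteria for adequacy of models (in Japanese). \emph{Suri-Kagaku} 153, 12--18.

Tian, S., C. M. Hurvich and J. S. Simonoff (2020). Selection of regression models under linear restrictions for fixed and random designs. arXiv:2009.10029.

van Velsen, J. L. (2009). A corrected AIC for the selection of seemingly unrelated regressions models. arXiv:0906.0708.

Wermuth, N. (1980). Linear recursive equations, covariance selection, and path analysis. \emph{J. Amer. Statist. Assoc.} 75, 963--972.

Wolk, E. S. (1962). The comparability graph of a tree. \emph{Proc. Amer. Math. Soc.} 13, 789--795.
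\par}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\textbf{\large Supplemental Material}\end{center}

Below, $e_i$ is the $i$th coordinate vector, $E_{ij}=e_ie_j^T$, and $\|\cdot\|$ is the Frobenius norm.

\section{Proof of Theorem \ref{thm:rec}}
\begin{proof}
The optimism is unchanged by a linear change of variables. The likelihood factors over the regressions, so $\hat K=\sum_j\hat w_j\hat w_j^T/\hat\sigma_j^2$, where $\hat w_j=(-\hat\beta_j^T,1,0,\dots,0)^T$.

Fix $j$, put $k=k_j$, and write the solutions of $R_j\beta_j=r_j$ as $\beta^*+N\gamma$ with $\gamma\in\R^k$. Let $y$ be variable $j$ and $x$ the vector of earlier variables. The restricted fit is the unrestricted regression of $y-x^T\beta^*$ on $N^Tx$. These variables are jointly normal with mean zero, so this regression is correctly specified, with some error variance $s^2$.

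Given the predictors, $n\hat\sigma_j^2/s^2$ is $\chi^2(n-k)$ and is independent of $\hat\gamma$. The mean of the inverse Wishart distribution gives $E(\hat w_j^T\Sigma_0\hat w_j)=s^2\{1+k/(n-k-1)\}$. As in Tian et al., it follows that
\begin{equation}
E\frac{\hat w_j^T\Sigma_0\hat w_j}{\hat\sigma_j^2}=\frac{n-1}{n-k-1}\cdot\frac{n}{n-k-2}=1+\frac{\pi_n(k)}{n}.
\label{eq:onereg}
\end{equation}
Now sum over $j$ in \eqref{eq:opt}.
\end{proof}

\section{Proof of Lemma \ref{lem:tic}}
\label{app:tic}
\begin{proof}
We have $b_n=-nE\Tr[\{\hat K(S)-\hat K(\Sigma_0)\}(S-\Sigma_0)]$. If $\hat K$ is smooth near $\Sigma_0$, its Taylor expansion may be used inside this expectation. Indeed, $S$ leaves a fixed neighborhood of $\Sigma_0$ with exponentially small probability, $\hat K\preceq pS^{-1}$, and each moment of $S^{-1}$ is bounded for large $n$. Also,
\[
n\,\text{Cov}\{\Tr(AS),\Tr(BS)\}=2\Tr(A\Sigma_0B\Sigma_0).
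\]
The limits below are therefore instances of Takeuchi's formula.

\emph{Precision matrix.} The MLE is smooth on $S\succ0$, by strict concavity. Each $\Sigma_0$ equals $K^{-1}+Y$, with $K=\hat K(\Sigma_0)\in L$ and $Y\in L^\perp$. After standardizing to $K=I$, the differential of the MLE is $d\hat K=-\sum_kA_k\Tr(A_k\,dS)$. Hence
\begin{equation}
\tfrac12\lim b_n=d+2\sum_k\Tr(A_k^2Y)+\sum_k\Tr(A_kYA_kY).
\label{eq:ticprec}
\end{equation}
In the original coordinates, the limit is a rational function of $(K,Y)\in L\times L^\perp$. If it equals $2d$ on an open set, it does so identically. The terms of degree one and two in $Y$ then give (B) and (A).

\emph{Covariance matrix.} If $S$ is a covariance matrix of the model, then $S$ is the unique maximizer and the Hessian there is nonsingular. So the MLE is smooth near the model. A nearby $\Sigma_0$ has fitted value $\Sigma\in L$ when $\Sigma_0=\Sigma+\Sigma Y\Sigma$ with $Y\in L^\perp$ small.

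Standardize to $\Sigma=I$. The Hessian of $\log|\Sigma|+\Tr(\Sigma^{-1}\Sigma_0)$ on $\tilde L$ is the quadratic form $H_Y(A)=\Tr\{A^2(I+2Y)\}$. Put $\Gamma_Y(A)=\Tr\{A(I+Y)A(I+Y)\}$, and identify both forms with their matrices in the basis $A_k$. Implicit differentiation gives
\[
\tfrac12\lim b_n=\Tr(H_Y^{-1}\Gamma_Y).
\]
This is again rational in $(\Sigma,Y)$ in the original coordinates. Local unbiasedness therefore implies $\Tr(H_Y^{-1}\Gamma_Y)=d$ in every standardization, wherever $H_Y$ is invertible.

Since $\Gamma_Y(A)-H_Y(A)=\Tr(AYAY)$, the term of degree two in $Y$ gives (A). If $I+Y\succ0$, then $\Gamma_{sY}$ is positive definite for $0\le s\le1$. If $H_{sY}$ became singular in this range, $\Tr(H_{sY}^{-1}\Gamma_{sY})$ would diverge as $s$ increased to the first singular point. Thus $H_Y$ is positive definite, which gives (C).
\end{proof}

\section{Proof of Lemma \ref{lem:structure}}
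\label{app:structure}
We use the following results, identifying a complex projective variety with its affine cone. Let $X$ be a reduced, possibly reducible, projective variety that lies in no hyperplane and whose real points are Zariski dense. Suppose that every real quadratic form that is nonnegative on the real points of $X$ agrees on $X$ with a sum of squares of real linear forms. Blekherman, Sinn and Velasco (2017) proved that $X$ is then 2-regular. In particular, its ideal is generated by quadrics. By Eisenbud et al.\ (2006), the irreducible components $X_1,\dots,X_m$ of a 2-regular variety, with linear spans $V_1,\dots,V_m$, can be ordered so that
\begin{equation}
X_j\cap(X_1\cup\dots\cup X_{j-1})=V_j\cap(V_1+\dots+V_{j-1}),
\label{eq:join}
\end{equation}
and the degree of each $X_j$ is one more than its codimension in $V_j$.

\begin{proof}
\emph{Step 1: limits.} Suppose that $L_j=G_jLG_j^T$ converges to a $d$-dimensional space $L_\infty$ containing some $K\succ0$. Choose $K_j\in L_j$ with $K_j\to K$. Then $K_j^{-1/2}L_jK_j^{-1/2}\to K^{-1/2}L_\infty K^{-1/2}$. By continuity, each of (A), (B) and (C) passes from $L$ to $L_\infty$.

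Let $F\in L$ be positive semidefinite with range $V$, and let $U=V^\perp$. Write matrices in blocks according to $V\oplus U$, and define
\begin{gather*}
L_V=L\cap\Sym(V),\qquad L^U=\{B_{UU}:B\in L\},\\
L_{VU}=\{B_{VU}:B\in L,\ B_{UU}=0\}.
\end{gather*}
Congruence by $\text{diag}(\epsilon I_V,I_U)$ multiplies the $VV$, $VU$ and $UU$ blocks by $\epsilon^2$, $\epsilon$ and $1$. Using a basis adapted to $L_V\subseteq\{B\in L:B_{UU}=0\}\subseteq L$, we see that the limit as $\epsilon\to0$ is
\begin{equation}
L_\infty=\{B:B_{VV}\in L_V,\ B_{VU}\in L_{VU},\ B_{UU}\in L^U\}.
\label{eq:graded}
\end{equation}
This space contains a positive definite block diagonal matrix.

Apply block diagonal standardizations to $L_\infty$, and take $Y$ supported on one diagonal block. Basis matrices outside that block contribute nothing to (A). Hence both $L_V$ and $L^U$ inherit (A), and they also inherit (C).

The space $L^U$ inherits (B) if $V$ is a line and $bb^T\in L^U$ for all $b^T\in L_{VU}$. In that case an off-diagonal basis matrix contributes a multiple of $b^TYb$, which is zero for $Y\perp L^U$.

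\emph{Step 2: extreme rays.} Let $L_+$ be the cone of positive semidefinite matrices in $L$, and let $F$ span one of its extreme rays. Then $L_V=\R F$, since otherwise $F$ could be perturbed in both directions within $L_+$. Property (A) for $L_V$ says that $\Tr(Y^2)=0$ for every symmetric $Y$ on $V$ with trace zero. Hence $F$ has rank one.

Let $X$ be the Zariski closure of $\{w\in\R^p:ww^T\in L\}$. Every matrix in $L_+$ is a sum of matrices $ww^T\in L$. So $X$ lies in no hyperplane, and the real quadratic forms that vanish on $X$ are exactly those in $L^\perp$.

A quadratic form that is nonnegative on the real points of $X$ belongs to the dual cone of $L_+$. Because $L$ contains a positive definite matrix, semidefinite duality writes it as a positive semidefinite form plus an element of $L^\perp$. The quoted results therefore apply to $X$.

It remains to prove that every $X_j$ is linear. Indeed, \eqref{eq:join} then gives \eqref{eq:rip}, since a subspace contained in a finite union of subspaces lies in one of them. We use induction on $p$, the case $p=1$ being trivial. Suppose that a component $X_i$ is not linear.

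\emph{Step 3: $X$ is not an irreducible hypersurface.} Otherwise $L^\perp$ is spanned by one indefinite matrix of rank at least three. After a change of sign, that matrix has at least two negative eigenvalues. By Sylvester's law of inertia, some standardization has $\tilde L^\perp=\R Y$, where $Y$ is diagonal, has trace zero, and is as close as we wish to $\text{diag}(-0.9,-0.9,1.8,0,\dots,0)$.

The matrix $A=E_{12}+E_{21}$ then violates (C). Also $\sum_kA_k^2=\frac{p+1}2I-Y^2/\|Y\|^2$ and $\Tr(Y^3)\ne0$, which violates (B).

\emph{Step 4: a singular quadric.} We claim that there are a smooth real point $w\ne0$ of $X$ and a matrix $Y\in L^\perp$ such that $Yw=0$ and the form $Y$ does not vanish identically on $V_i$.

If $m=1$, then $X$ has codimension $c\ge2$ by Step 3, and degree $c+1$. A complete intersection of $c$ quadrics has degree $2^c>c+1$, so $\dim L^\perp>c$. At any smooth real point $w$, the map $Y\mapsto Yw$ sends $L^\perp$ into the $c$-dimensional normal space. Any nonzero $Y$ in its kernel proves the claim, because $V_i$ is the whole space.

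If $m\ge2$, name the sets $X_m$ and $X_1\cup\dots\cup X_{m-1}$ as $X'$ and $X''$, in such a way that $X_i\subseteq X'$. Let $W'$ and $W''$ be their spans. By \eqref{eq:join}, $Z=W'\cap W''$ equals $X'\cap X''$. No component of $X''$ lies in $W'$, so there is a smooth real point $w$ of $X$ in $X''\setminus W'$.

Let $P$ be the projection onto $W'$ along a real complement of $Z$ in $W''$ that contains $w$. Then $PX\subseteq X'$. Since $V_i\not\subseteq X$ and $X$ is cut out by quadrics, some $Y_0\in L^\perp$ does not vanish on $V_i$. The matrix $Y=P^TY_0P$ proves the claim.

\emph{Step 5: induction.} Apply Step 1 with $F=ww^T$. The space $L_{VU}$ corresponds to the vectors $b\perp w$ with $wb^T+bw^T\in L$. As $L^\perp$ generates the ideal of $X$, such a $b$ is tangent to $X$ at $w$. Take a real curve $w(s)$ in $X$ with $w(0)=w$ and $w'(0)=b$. The $UU$ block of $w(s)w(s)^T/s^2$ tends to $bb^T$, so $bb^T\in L^U$. Thus $L^U$ satisfies the hypotheses of the lemma in dimension $p-1$.

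By induction, the variety associated with $L^U$ is a finite union of subspaces. It contains the projection of $X_i$ onto $U$. This projection is irreducible, so it lies in one of the subspaces, and then so does the projection of $V_i$.

The matrix $Y$ of Step 4 is supported on $U$ and is orthogonal to $L^U$. Hence it vanishes on $V_i$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:prec}}
\begin{proof}
Theorem \ref{thm:rec} shows that (iv) implies (i). Under (i), $b_n$ equals its value at a point of the model, which tends to $2d$. So (i) implies (ii). Lemmas \ref{lem:tic} and \ref{lem:structure} show that (ii) implies (iii).

Assume (iii), and put $W=V_1+\dots+V_{m-1}$ and $L'=\sum_{j<m}\Sym(V_j)$. Extend a basis of $W$ by vectors of $V_m$, and use the corresponding linear forms in $z$ as variables. Call the added ones the new variables.

Completing the square in $z^TKz$ shows that the new variables follow a multivariate regression on the linear forms in $Z_m$, with unrestricted slopes and error covariance. The Schur complement correction lies in $\Sym(Z_m)\subseteq L'$. So the marginal precision of the other variables ranges freely over the positive definite part of $L'$.

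The multivariate regression is a sequence of univariate ones, with $k=\dim Z_m,\dots,\dim V_m-1$ free slopes. Induction on $m$ gives (iv). It also gives \eqref{eq:clique}, because $\Pi_n(k+1)-\Pi_n(k)=\pi_n(k)$.

For \eqref{eq:gap}, form \eqref{eq:graded} from an extreme ray of rank $r$, and standardize it blockwise, so that $L_V=\R I_V$. Take $Y=r\omega\omega^T-I_V$ on the block $V$ and zero elsewhere, with $\omega$ uniform on the unit sphere of $V$. In \eqref{eq:ticprec}, the linear term has mean zero and the quadratic term is $\Tr(Y^2)/r=r-1$. So the right-hand side is at least $d+r-1$ for some $\omega$. Since $I+Y\succeq0$, this value is a limit of values attained with standardizations of $L$ and positive definite $\Sigma_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:cov}}
\begin{proof}
Both operations that define nested patterns preserve recursiveness: the second adds an unrestricted regression on the group. Hence (iii) implies (iv). As before, (iv) implies (i) and (i) implies (ii). By Lemma \ref{lem:tic}, it suffices to show that (A) and (C) imply (iii).

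By Lemma \ref{lem:structure}, the real set $X=\{w:ww^T\in L\}$ equals $V_1\cup\dots\cup V_m$, and \eqref{eq:rip} holds. For nonzero $b\in X$, define
\[
T(b)=\{a:ab^T+ba^T\in L\},\qquad N(b)=X\cap T(b).
\]
We first show that if $c\in N(b)$ is nonzero, then one of $N(b)$ and $N(c)$ contains the other.

Suppose instead that $a\in N(b)\setminus N(c)$ and $f\in N(c)\setminus N(b)$. The space $T(c)$ contains $b,c,f$ but not $a$. The space $T(b)$ contains $a,b,c$ but not $f$. Also, $b$ and $c$ are not proportional. So $a,b,c,f$ form a basis of a four-dimensional space $V$.

By Step 1 of Section \ref{app:structure}, $L_V$ has property (C). In this basis it contains all tridiagonal symmetric matrices, but neither $E_{13}+E_{31}$ nor $E_{24}+E_{42}$. Hence some $Y\perp L_V$ has $Y_{13}Y_{24}\ne0$. Its only other possible nonzero entry, up to symmetry, is $Y_{14}$.

Diagonal congruences give standardizations of $L_V$, and we use one to arrange that $Y_{13}=Y_{24}=-0.9$ and $|Y_{14}|<0.1$. Then $I+Y\succ0$. The tridiagonal matrix $A$ with zero diagonal, $A_{12}=A_{34}=1$ and $A_{23}=2$ gives
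\[
\Tr\{A^2(I+2Y)\}=12-14.4<0,
\]
which contradicts (C).

Now choose $b$ so that the span $W$ of $N(b)$ has the largest possible dimension. Since $N(b)=X\cap W$, we obtain $N(c)\subseteq N(b)$ for every nonzero $c\in N(b)$. A subspace $V_j$ that contains $c$ lies in $N(c)$. So each $V_j$ either lies in $N(b)$ or meets it only at zero.

Let $W'$ be the span of the subspaces of the second kind. In \eqref{eq:rip}, a nonzero $Z_j$ lies in an earlier subspace of the same kind as $V_j$. Adding the $V_j$ one at a time therefore shows that $\R^p=W\oplus W'$.

If $W'\ne\{0\}$, then $L=L_W\oplus L_{W'}$, which is the first operation. If $W'=\{0\}$, take $b$ as the first coordinate vector. The first row and column of matrices in $L$ are then unrestricted, and the remaining block ranges over $L^U$ with $U=b^\perp$. This is the second operation. In both cases the smaller spaces inherit (A) and (C), and induction on $p$ completes the proof.
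\end{proof}

\section{Proof of Theorem \ref{thm:graph}}
\begin{proof}
Consider any model $K\in L$ with $\Sigma_0=I\in L$. Let $P$ be the orthogonal projection onto $L$, and put $x=P(S-I)$. Inverting the likelihood equation $P(\hat K^{-1})=I+x$ gives
\[
\hat K=I-x+P(x^2)-P\{xP(x^2)+P(x^2)x\}+P(x^3)+O(\|x\|^4).
\]
As in Section \ref{app:tic},
\[
b_n=nE\{\|x\|^2-\Tr(x^3)+2\|P(x^2)\|^2-\Tr(x^4)\}+o(n^{-1}).
\]
The coordinates of $x$ in the basis $A_k$ have covariances $2\delta_{ij}/n$ and third moments $8\Tr(A_iA_jA_k)/n^2$. Their fourth moments are Gaussian up to $O(n^{-3})$. With $Q=\sum_kA_k^2$, we obtain $b_n=2d+a(L)/n+o(n^{-1})$, where
\[
a(L)=8\sum_{i,j,k}\{\Tr(A_iA_jA_k)\}^2-4\sum_{i,j}\Tr(A_iA_jA_iA_j)-8\|Q-PQ\|^2.
\]
For the space $L_{\mathcal G}$ of a graph, use the basis $E_{ii}$, $(E_{ij}+E_{ji})/\sqrt2$. The two sums equal $p+3e/2+3t/4$ and $p+e/2$, and $Q$ is diagonal. This proves \eqref{eq:triangle}.

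Chordal graphs are covered by Theorem \ref{thm:prec}. Conversely, suppose that $b_n$ is constant on the model for infinitely many $n$. Then $a$ takes a single value on all standardizations of $L_{\mathcal G}$. By continuity, it takes that value on all standardizations of limits of $L_{\mathcal G}$, and of iterated limits.

Let $uv$ be an edge. Apply the linear map that sends $e_v$ to $e_u+\epsilon e_v$ and fixes the other coordinate vectors, and let $\epsilon\to0$. The limit of $L_{\mathcal G}$ is $L_{\mathcal G'}$, where $\mathcal G'$ is the transform of Kelmans (1981). In $\mathcal G'$ the edge $uv$ remains, $u$ is joined to the union of the other neighbors of $u$ and $v$, and $v$ is joined to their intersection.

This transformation preserves the number of edges. It also preserves the numbers of triangles containing both of $u,v$ and containing neither. For each edge $xy$ disjoint from $uv$, it does not decrease the number of triangles among $uxy$ and $vxy$. That number rises if $uvyx$ is a chordless four-cycle.

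If $uv$ lies on a chordless cycle of length $\ell\ge5$, then $\mathcal G'$ has one of length $\ell-1$. Starting from a graph that is not chordal, repeated transformations thus strictly increase $t$. This contradicts the constancy of $a=4p+10e+6t$.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}}
\begin{proof}
Let $\mathcal F$ be the class of functions $\psi$ on the positive definite matrices that are convex, nonincreasing in the semidefinite order, and satisfy $\psi(cS)=\psi(S)-p\log c$. It contains the function $\varphi$ of \eqref{eq:phi}. For $\psi\in\mathcal F$,
\begin{equation}
|\psi(S)-\psi(S')|\le p\log\lambda\quad\text{if }\lambda^{-1}S'\preceq S\preceq\lambda S'.
\label{eq:lip}
\end{equation}

\emph{Step 1: a mean value property.} Let $\Lambda=\sum_{i=1}^{n+1}z_iz_i^T$. We can write $z_{n+1}=\sqrt t\,\Lambda^{1/2}\omega$, where $\Lambda$, $t$ and $\omega$ are independent, $\omega$ is uniform on the unit sphere, and $t\sim\text{Beta}\{p/2,(n+1-p)/2\}$. For $0\le s<1$, define
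\[
g_\Lambda(s)=E_\omega\varphi(\Lambda-s\Lambda^{1/2}\omega\omega^T\Lambda^{1/2})-\varphi(\Lambda).
\]
This function is convex, and $0\le g'_\Lambda(s)\le p/(1-s)$. Using $z_{n+1}$ as the test observation gives
\begin{equation}
E\Tr(\hat K\Sigma_0)=nE\{t\,g_\Lambda'(t)\}.
\label{eq:loo}
\end{equation}

For $n\ge p+2$, the function $\Lambda\mapsto E_t\{t\,g'_\Lambda(t)\}$ is bounded and continuous. Exactness and the completeness of the Wishart family make it constant for all large $n$. So for any $\Lambda$ and $\Lambda'$,
\[
\int_0^1\{g'_\Lambda(s)-g'_{\Lambda'}(s)\}s^{p/2}(1-s)^j\,ds=0
\]
for all large integers $j$. By the Weierstrass theorem, $g_\Lambda=g$ does not depend on $\Lambda$.

\emph{Step 2: proof of (i).} Write $S_n$ for $S$ at sample size $n$. By Step 1, $E\varphi(S_n)-E\varphi(S_{n+1})$ does not depend on $\Sigma_0$. By \eqref{eq:lip}, $E\varphi(S_n)\to\varphi(\Sigma_0)$. Summing over sample sizes shows that, for a fixed large $n$, $\varphi(\Sigma_0)-E\varphi(S_n)$ is constant. The Wishart expectation is analytic in $\Sigma_0$, so $\varphi$ and $\hat K=-\nabla\varphi$ are analytic.

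The map $K\mapsto\hat K(K^{-1})$ is thus an analytic retraction of the positive definite cone onto $\mathcal M$. Its image $\mathcal M$ is therefore a connected analytic submanifold.

Let $T_K$ be the tangent space at $K\in\mathcal M$. Near $K^{-1}$, the set $\{S:\hat K(S)=K\}$ is a manifold of codimension $d$. By the likelihood equations it lies in $K^{-1}+T_K^\perp$, so it contains an open part of this affine space. By analyticity, $\hat K(S)=K$ for every positive definite $S\in K^{-1}+T_K^\perp$. Hence every critical point is the MLE, which proves (i).

It also follows that, after standardizing to $K=I$, the Hessian of $\varphi$ at $I$ is the orthogonal projection onto $T_I$. In particular, $b_n\to2d$.

\emph{Step 3: general mean values.} We claim that
\begin{equation}
\int\varphi(\Lambda^{1/2}OWO^T\Lambda^{1/2})\,dO=\varphi(\Lambda)+c(W)\qquad(W\succ0),
\label{eq:mv}
\end{equation}
where $dO$ is the uniform distribution on orthogonal matrices and $c(W)$ does not depend on $\Lambda$. The argument is the usual one for symmetric spaces (Helgason, 1984).

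The formula $D_k\varphi(\Lambda)=g_\Lambda^{(k)}(0)$ defines a differential operator that is invariant under congruence and annihilates constants. Its principal symbol at $I$ is $(-1)^kE(\omega^T\xi\omega)^k$. This is a nonzero multiple of $\Tr(\xi^k)$ plus a polynomial in traces of lower powers.

These symbols generate all orthogonally invariant polynomials. By induction on the order, every invariant differential operator that annihilates constants is a polynomial in the $D_k$ with no constant term. By Step 1, it maps $\varphi$ to a constant.

The derivatives in $W$ at $W=I$ of the left side of \eqref{eq:mv} are such operators applied to $\varphi$. Analyticity in $W$ now proves the claim.

\emph{Step 4: proof of (ii).} We use the triangular group, as in the Hunt--Stein argument (Kiefer, 1957). Consider the set of $\psi\in\mathcal F$ with $\psi(I)=0$ that satisfy \eqref{eq:mv} with the same function $c$. It is nonempty and convex. By \eqref{eq:lip}, it is compact under locally uniform convergence.

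The lower triangular matrices $G$ with positive diagonal act on this set by the continuous affine maps $\psi\mapsto\psi(G\cdot G^T)-\psi(GG^T)$. This group is solvable. The Markov--Kakutani theorem, applied along its derived series, gives a common fixed point $\psi$.

For this $\psi$, the map $G\mapsto\psi(GG^T)$ is a continuous homomorphism into $\R$. Hence
\[
\psi(GG^T)=-\sum_{k=0}^{p-1}\mu_k\log G_{k+1,k+1}^2.
\]
Monotonicity gives $\mu_k\ge0$, and the scaling relation gives $\sum_k\mu_k=p$.

When $S=GG^T$, the number $G_{k+1,k+1}^2$ is the residual variance of variable $k+1$ regressed on the first $k$. So $-\nabla\psi(S)=\sum_k\mu_k\hat w_{k+1}\hat w_{k+1}^T/\hat\sigma_{k+1}^2$. Identity \eqref{eq:loo} also holds with $-\nabla\psi$ in place of $\hat K$, and $\psi$ has the same function $g$ as $\varphi$. Therefore \eqref{eq:onereg} gives $b_n=\sum_k\mu_k\pi_n(k)$. Letting $n\to\infty$ gives $d=\sum_k(k+1)\mu_k$.

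\emph{Step 5: proof of (iii).} Part (ii) gives $d\ge p$. Suppose that $d=p$. Then $\mu_0=p$ and $c(W)=-pE\log(\omega^TW\omega)$, which stays finite as $W$ decreases to $E_{11}$. Let $h(x)=\lim_{\epsilon\downarrow0}\varphi(xx^T+\epsilon I)$. Monotone convergence in \eqref{eq:mv} and the scaling relation give
\[
\varphi(\Lambda)=E\,h(x)+\text{constant},\qquad x\sim N(0,\Lambda).
\]
Differentiating a normal density in $\Lambda$ in the direction $B$ amounts to applying $\frac12\sum_{ij}B_{ij}\partial_{x_i}\partial_{x_j}$. So the $k$th derivative $\nabla^k\varphi$ is symmetric in all of its $2k$ indices.

Standardize any point of $\mathcal M$ to $I$, and let $A_1,\dots,A_p$ be an orthonormal basis of $T=T_I$. The symmetry of the Hessian gives
\[
\sum_kA_kBA_k=\sum_kA_k\Tr(A_kB)=B\qquad(B\in T).
\]
As $I\in T$, we have $\sum_kA_k^2=I$, and therefore $\sum_k\|A_kB-BA_k\|^2=0$ for $B\in T$. So $T$ is a commuting space of dimension $p$. After a rotation, it is the space of diagonal matrices.

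By Step 2, $\varphi$ is constant on $I+T^\perp$, so $\nabla^3\varphi$ at $I$ vanishes on triples from $T^\perp$. Let $Y\in T^\perp$. Permuting indices gives $\nabla^3\varphi(E_{uu},E_{vv},Y)=0$ for $u\ne v$. The scaling relation gives
\[
\nabla^3\varphi(I,E_{vv},Y)=-2\nabla^2\varphi(E_{vv},Y)=0.
\]
Thus $\nabla^3\varphi(B,B',Y)=0$ for all $B,B'\in T$.

This says that the kernel $T_K^\perp$ of the Hessian has derivative zero along $\mathcal M$. Since $\mathcal M$ is connected, $T_K=T$ for all $K$. Finally $K\in T_K$, because the scale is free. So $\mathcal M$ is an open and closed subset of the positive diagonal matrices, and hence consists of all of them.
\end{proof}

\end{document}
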